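# Turning Edit Neighbors into Hamming Neighbors: The Cost of Padding for Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially oblivious (DO) algorithm has access patterns that are differentially private with respect to some neighboring relation. Such algorithms are often designed for Hamming distance, yet an operation as simple as selection produces outputs that are close only in edit distance. Zhou, Shi, Chan, and Maimon introduced neighbor-preserving DO (NPDO) to track such changes of relation, and redesigned stable compaction to work for edit distance.

We ask what it costs to avoid the redesign, by inserting fillers so that edit neighbors become close in Hamming distance. Let $t=\epsilon^{-1}\ln(1/\delta)$. Random binning, the known technique, leaves $\Theta(t)$ differing cells. We give an $(\epsilon,\delta)$-NPDO padding algorithm that at most doubles the length of long inputs and leaves only $O(\log^2 t)$. Every Hamming-DO algorithm whose result is unaffected by fillers thereby becomes edit-DO, with its privacy parameter multiplied by this factor.

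When $1/\mathrm{polylog}(1/\delta)\le\epsilon\le1$, the factor is $O((\log\log\frac1\delta)^2)$. We prove that this is optimal for long lists over a large alphabet, among all paddings of linear length that work for every Hamming-DO algorithm. The lower bound allows the padding to be inefficient, to inspect the data, and to violate NPDO.

Both bounds come from a connection with online list labeling. As an additional result, we obtain a weakly history-independent list-labeling scheme that uses linear space and moves $O(\log^2N)$ items per operation in the worst case.

## 1 Introduction

Chan, Chung, Maggs, and Shi [CCMS19] proposed differential obliviousness (DO), which requires the memory accesses of a program to be differentially private. Any such guarantee refers to a neighboring relation. For ordered data, two relations arise:

- **Hamming neighbors** ($\sim_H$) have equal length and differ in at most one cell. We write $\sim_H^k$ when up to $k$ cells may differ.
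- **Edit neighbors** ($\sim_E$) differ by at most one insertion, deletion, or substitution.

**Pipelines move from the first relation to the second.** Suppose we filter a table and then analyze the surviving rows. Changing one row may remove it from the filtered table, which shifts every later row. A Hamming guarantee for the second stage is then of little use.

Zhou, Shi, Chan, and Maimon [ZSCM23] identified this obstacle and developed a composition theory around the following notion. Here $\mathsf{Exec}^{\mathsf M}(x)$ is the pair formed by the access pattern and the output of $\mathsf M$ on $x$.

**Definition 1.1** (NPDO [ZSCM23])**.** An algorithm $\mathsf M$ is $(\epsilon,\delta)$-NPDO w.r.t. an input relation $\sim_{\mathcal X}$ and an output relation $\sim_{\mathcal Y}$ if, for all $x\sim_{\mathcal X}x'$ and all sets $S$,
$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta,$$
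where $\mathcal N(S)=\{(v,y'):(v,y)\in S\text{ for some }y\sim_{\mathcal Y}y'\}$.

Their theory requires each stage to be private for the relation that the previous stage produces. To compose two selections, they therefore built a new compaction algorithm for edit distance.

**Padding as an alternative to redesign.** One could instead try to restore the Hamming relation. A *layout* of a list $x$ is an array that becomes $x$ when its fillers $\bot$ are deleted. A *padding algorithm* always outputs a layout of its input. Any algorithm whose result is unaffected by fillers can be run, unchanged, on the padded input.

The known paddings cut the list into bins of random lengths. This idea appears in [CCMS19], in the $\mathsf{RandBin}$ algorithm of [ZSCM23], and in the streaming wrapper of Chan, Shi, Zhao, and Zhou [CSZZ26]. Cohen et al. [CLN+23] use a related random slicing, and Andersson et al. [ACHS26] study the edit relation under continual observation. Put
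$$t:=\epsilon^{-1}\ln(1/\delta).$$
Binning confines an edit to two bins, whose size can be as small as $\Theta(t)$ [CSZZ26]. This is ideal when the next stage is insensitive to changes within a bin. However, the records inside the two bins still shift. An algorithm known only to protect one cell therefore loses a factor $\Theta(t)$ in its privacy parameter. This suggests the following question:

*How close in Hamming distance can padding bring two edit neighbors, and how much privacy must such a conversion lose?*

### 1.1 Main Contribution: Matching Bounds for Padding

**An exponentially smaller Hamming distance.** Our first result replaces $t$ by $\log^2t$, and by less if the output may be longer.

**Theorem 1.2** (Padding)**.** *Let $0<\epsilon\le1$, $0<\delta\le1/8$, and $2\le B\le t$. There is a padding algorithm $\mathsf{Pad}$ that is $(\epsilon,\delta)$-NPDO w.r.t. $\sim_E$ and $\sim_H^k$, where*
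$$k=O\!\left(\frac{\log^2t}{\log B}\right).$$
*On an input of length $n$, its output has length at most $\frac56Bn+O(Bt)$. For $n\ge t^2$, it runs in time $O(Bn(\log\log n+\log t))$.*

Group privacy and the composition theorem of [ZSCM23] turn this into a general conversion.

**Corollary 1.3.** *If $\mathsf M$ is $(\lambda,\delta')$-DO w.r.t. $\sim_H$, then $\mathsf M\circ\mathsf{Pad}$ is $(\epsilon+k\lambda,\ \delta+ke^{k\lambda}\delta')$-DO w.r.t. $\sim_E$.*

**A lower bound for all paddings.** A different padding might have a smaller $k$, or might admit an analysis that avoids NPDO and group privacy altogether. The next definition covers both possibilities.

**Definition 1.4** (Converter)**.** A padding algorithm $\mathsf A$ is a $(\lambda;\epsilon,\delta)$-*converter* if $\mathsf M\circ\mathsf A$ is $(\epsilon,\delta)$-DO w.r.t. $\sim_E$ for every algorithm $\mathsf M$, efficient or not, that is $(\lambda,0)$-DO w.r.t. $\sim_H$. Its *loss* is $\epsilon/\lambda$.

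By Corollary 1.3, running $\mathsf{Pad}$ with budget $(\epsilon/2,\delta)$ gives a converter of loss $2k$.

**Theorem 1.5** (Lower bound)**.** *Let $\mathsf A$ be a padding algorithm for lists of length at most $2n$ over an alphabet of at least $2n$ records. Suppose its expected output length is at most $Bn$ on every list of length $n$. Assume one of the following:*

1. *$\mathsf A$ is a $(\lambda;\epsilon,\delta)$-converter with $0<\epsilon\le2$. Put $F=\epsilon/\lambda$ and $s=\min\{\epsilon n,\ln(\epsilon/\delta)\}$.*
2. *$\mathsf A$ is $(\epsilon,\delta)$-NPDO w.r.t. $\sim_E$ and $\sim_H^k$ with $\epsilon\le1$. Put $F=k$ and $s=\min\{n,\ln(1/\delta)\}$.*

*Then, for sufficiently large $s$, we have $F=\Omega(\log^2s)$ if $B=O(1)$, and $F=\Omega(\log s)$ if $B\le s^{O(1)}$.*

Suppose that $\delta$ is small, $1/\mathrm{polylog}(1/\delta)\le\epsilon\le1$, and $n$ is at least a large constant times $t$. For large alphabets, the two theorems then determine both the best Hamming distance and the best loss:

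| Output length | Binning | Optimum |
|---|---|---|
| $Bn$, constant $B\ge2$ | $O(t)$ | $\Theta((\log\log\frac1\delta)^2)$ |
| $t^\alpha n$, constant $0<\alpha\le1$ | $O(t)$ | $\Theta(\log\log\frac1\delta)$ |

### 1.2 Additional Result: Worst-Case History-Independent List Labeling

**Background.** In list labeling, up to $N$ items are kept in sorted order in an array, and the cost of an update is the number of items moved. With $O(N)$ cells, Itai, Konheim, and Rodeh [IKR81] achieved amortized cost $O(\log^2N)$. Willard [Wil92] made this bound worst-case; see also [BFG+17]. Bulánek, Koucký, and Saks [BKS15] proved it optimal for deterministic algorithms. Randomization lowers the expected amortized cost to $\widetilde O(\log N)$ [BCF+24].

A scheme is *weakly history independent* [NT01] if the distribution of its state depends only on the list currently stored. Such schemes are known with expected cost $O(\log^2N)$ [BBJ+16] and $O(\log^{3/2}N)$ [BCF+22]. They occasionally rebuild large parts of the array.

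**Connection with padding.** A padding algorithm sees a list but not its history, and NPDO asks for a coupling between its layouts of neighboring lists. History independence supplies such a coupling. However, the coupling may fail only with probability about $\delta$, which for constant $\epsilon$ is exponentially small in the bin size. We therefore need history independence and a worst-case bound together. To our knowledge, no earlier scheme combines them at polylogarithmic cost.

**Theorem 1.6.** *For every $N\ge2$ and $\beta>1$, there is a weakly history-independent scheme that stores up to $N$ items in $\lfloor\beta N\rfloor$ cells and, with probability one, moves $O(\log N+\log^2N/\log\beta)$ items per insertion or deletion.*

The connection also runs in reverse. We show that a converter, although randomized, yields a *deterministic* labeling algorithm on $s^{\Omega(1)}$ items. This is why the answer has a squared logarithm despite the faster randomized algorithms.

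## 2 Model and Preliminaries

### 2.1 Model of Computation

We use the RAM model of [ZSCM23]. The adversary's *view* is the sequence of memory accesses, without their contents. The input length is stored in a designated cell, and positions beyond the end of the input hold $\bot$. Records come from a finite alphabet. Our padding never inspects a record, so fillers already present in its input can be treated as records.

Drawing a biased coin, a uniform integer, or a noise variable takes one step. So does arithmetic on $O(\log n+\log^2t)$-bit numbers, which is the usual word size when $t=\mathrm{polylog}\,n$.

### 2.2 Preliminaries

Distributions $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(S)\le e^\epsilon\mu'(S)+\delta$ for all $S$, and symmetrically. An algorithm is $(\epsilon,\delta)$-DO if its views on neighboring inputs are $(\epsilon,\delta)$-close. We use basic adaptive composition and group privacy [DR14]. By the latter, $(\lambda,\delta')$-DO w.r.t. $\sim_H$ implies $(k\lambda,ke^{k\lambda}\delta')$-DO w.r.t. $\sim_H^k$.

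**Theorem 2.1** ([ZSCM23, Theorem 3.6])**.** *Suppose $\mathsf M_1$ has countable view and output spaces and is $(\epsilon_1,\delta_1)$-NPDO w.r.t. $\sim_{\mathcal X}$ and $\sim_{\mathcal Y}$. If $\mathsf M_2$ is $(\epsilon_2,\delta_2)$-DO w.r.t. $\sim_{\mathcal Y}$, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DO w.r.t. $\sim_{\mathcal X}$.*

**Noise.** Let $z_0=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$. The distribution $\mathcal G(\epsilon,\delta)$ gives each $z\in\{0,\dots,2z_0\}$ mass proportional to $e^{-\epsilon|z-z_0|}$. Adjacent masses have ratio at most $e^\epsilon$, and each endpoint has mass at most $\delta$. Thus $G$ and $G+1$ are $(\epsilon,\delta)$-close for $G\sim\mathcal G(\epsilon,\delta)$.

**Private prefix sums.** We use the tree mechanism [DNPR10, CSS11]. Given $J$ integers, let $h=\lceil\log_2J\rceil+1$, add $\mathcal G(\epsilon/h,\delta/h)$ noise to every dyadic sum, and assemble the prefix sums. The outputs are $(\epsilon,\delta)$-close on vectors that differ by one in one coordinate. The error is always $O(th^3)$. The mechanism takes $O(J)$ time, with accesses determined by $J$.

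**A tool for proving NPDO.** The following is a variant of [ZSCM23, Lemma 3.9].

**Lemma 2.2.** *Suppose the executions on $x$ and $x'$ determine discrete variables whose laws $\mu,\mu'$ are $(\epsilon,\delta)$-close. Suppose that, conditioned on any value $\omega$ in both supports, the executions can be coupled to have equal views and neighboring outputs. Then the inequality of Definition 1.1 holds for $x,x'$, in both directions.*

*Proof.* Let $Q_\omega,Q'_\omega$ be the conditional laws of the executions, and let $\nu=\min\{\mu,e^\epsilon\mu'\}$. Closeness gives $\sum_\omega(\mu(\omega)-\nu(\omega))\le\delta$. When $\nu(\omega)>0$, the coupling gives $Q_\omega(S)\le Q'_\omega(\mathcal N(S))$. Hence
$$\sum_\omega\mu(\omega)Q_\omega(S)\le\delta+\sum_\omega\nu(\omega)Q_\omega(S)\le\delta+e^\epsilon\sum_\omega\mu'(\omega)Q'_\omega(\mathcal N(S)).$$
The other direction is symmetric. □

## 3 A Layout Whose Distribution Survives Insertions

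Suppose the item of rank $r$ occupies position $p(r)$. An insertion at rank $i$ changes its rank to $r+\mathbf 1[r\ge i]$. If $p'$ gives the positions after the insertion, we say that $r$ is *moved* when
$$p'(r+\mathbf 1[r\ge i])\ne p(r).$$

**Theorem 3.1.** *For every $N\ge2$ and $\beta>1$, there are a number $\kappa=O(\log N+\log^2N/\log\beta)$ and a random strictly increasing map $P:[N]\to[\lfloor\beta N\rfloor]$ with the following properties.*

1. *For every $i\in[N]$, two copies $P,P'$ can be coupled so that at most $\kappa$ ranks in $[N-1]$ are moved by an insertion at $i$.*
2. *$P$ can be sampled with $O(N\log N)$ arithmetic operations and a fixed access pattern.*

### 3.1 Roadmap and Intuition

We define real positions for all integer ranks, and round at the end. The ranks are divided recursively into blocks of fixed lengths. After an insertion, each later block receives one item at its front and passes one on from its back. This part follows tiered vectors [GK99, BCEG17], whose circular buffers, however, do not keep the items in sorted order.

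The other items of a later block have each gained one rank. To keep them in place, we must lower the block's position function by its average slope, without changing its distribution.

For a period $W$ and a phase $\theta\in\mathbb Z_W$, let $\lfloor r\rfloor_\theta$ be the largest integer at most $r$ that is congruent to $\theta$ modulo $W$. This staircase function satisfies
$$\lfloor r+1\rfloor_{\theta-v}=\lfloor r+1+v\rfloor_\theta-v. \tag{1}$$
The right side equals $\lfloor r\rfloor_\theta-v$ at all but at most $v+1$ ranks per period. A staircase of weight $c/v$ can therefore cancel a slope of $c$ using $O(v)$ moves, and a uniform phase remains uniform. Physically, a gap travels through the block a few items at a time, much as in deamortized rebalancing [Wil92].

Each level increases the space by a factor $1+O(1/v)$. With $O(\log N)$ levels, taking $v=\Theta(\log N)$ gives linear space and $O(\log^2N)$ moves.

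### 3.2 Construction

Fix an integer $v\ge1$, and put
$$c_\ell=(1+3/v)^\ell,\qquad a_\ell=c_{\ell-1}/v,\qquad D_\ell=4^{\ell+1}a_{\ell+1}.$$
Note that $c_\ell=c_{\ell-1}+3a_\ell$.

> **The random function $p_\ell:\mathbb Z\to\mathbb R$.** Let $p_0(r)=r$. For $\ell\ge1$, use the period $W=4^\ell$ and make the following independent choices.
>
> - Draw a uniform $\phi\in\mathbb Z_W$. The *blocks* are the integer intervals $[u,u+W)$ with $u\equiv\phi\pmod W$.
> - For each integer $u$, draw a uniform $\theta_u\in\mathbb Z_W$ and a copy $q_u$ of $p_{\ell-1}$.
>
> For $r$ in the block that starts at $u$, set
> $$p_\ell(r)=q_u(r)+a_\ell\lfloor r\rfloor_{\theta_u}+2a_\ell u. \tag{2}$$

The middle term supplies the traveling gap. The last term keeps adjacent blocks apart.

**Lemma 3.2.** *For all $\ell\ge0$:*

- *(a) $0\le c_\ell r-p_\ell(r)\le D_\ell$ for every $r$.*
- *(b) $p_\ell(r+1)-p_\ell(r)\ge1$ for every $r$.*
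- *(c) The function $r\mapsto p_\ell(r-1)+c_\ell$ has the same law as $p_\ell$.*

*Proof.* All three claims hold for $\ell=0$. For the induction step, write $a=a_\ell$, so that $D_{\ell-1}=aW$.

(a) By (2),
$$c_\ell r-p_\ell(r)=\big(c_{\ell-1}r-q_u(r)\big)+a\big(r-\lfloor r\rfloor_{\theta_u}\big)+2a(r-u).$$
Each term is nonnegative, and the sum is at most $4aW\le D_\ell$.

(b) Within a block, the first term of (2) grows by at least one, and the others do not decrease. Across a block boundary, the first term changes by at least $c_{\ell-1}-aW$, by (a). The second changes by at least $-aW$, and the third by exactly $2aW$. The total is at least $c_{\ell-1}\ge1$.

(c) Put $\tilde\phi=\phi+1$, $\tilde\theta_{u+1}=\theta_u+1$, and $\tilde q_{u+1}(r)=q_u(r-1)+c_{\ell-1}$. By induction, these choices have the original joint law. Substituting them into (2) gives the function $p_\ell(r-1)+c_{\ell-1}+3a=p_\ell(r-1)+c_\ell$. □

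**Lemma 3.3.** *For every $\ell\ge0$ and $i\in\mathbb Z$, two copies $p,p'$ of $p_\ell$ can be coupled so that an insertion at $i$ moves at most*
$$\kappa_\ell:=4+5\ell(v+2)$$
*ranks in every interval of $4^{\ell+1}$ consecutive ranks.*

*Proof.* The case $\ell=0$ is trivial. For $\ell\ge1$, use the same $\phi$ in both copies. Conditioned on $\phi$, couple the blocks independently as follows.

*Blocks before the one containing $i$.* Use the same $\theta_u$ and $q_u$. No rank is moved.

*The block containing $i$.* Use the same $\theta_u$, and couple $q_u,q'_u$ by induction for an insertion at $i$. A rank $r$ in this block is moved only if it is moved for $(q_u,q'_u)$, or it is last in the block, or $r+1\equiv\theta_u\pmod W$. The block has length $4^\ell$, so there are at most $\kappa_{\ell-1}+2$ such ranks.

*Later blocks.* Set
$$\theta'_u=\theta_u-v,\qquad q'_u(r)=q_u(r-1)+c_{\ell-1}.$$
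This pair has the correct law by Lemma 3.2(c). If $r$ is not last in its block, then (1), (2), and $c_{\ell-1}=a_\ell v$ give
$$p'(r+1)-p(r)=a_\ell\big(\lfloor r+1+v\rfloor_{\theta_u}-\lfloor r\rfloor_{\theta_u}\big).$$
This vanishes unless one of $r+1,\dots,r+v+1$ is congruent to $\theta_u$. Counting the last rank too, at most $v+2$ ranks of the block are moved.

Both copies have the law of $p_\ell$. An interval of length $4W$ meets at most five blocks, so it contains at most $\kappa_{\ell-1}+5(v+2)=\kappa_\ell$ moved ranks. □

### 3.3 Proofs of Theorems 3.1 and 1.6

*Proof of Theorem 3.1.* Let $L\ge0$ be minimal with $4^{L+1}\ge N$, so that $4^{L+1}<4N$. Put
$$v=\left\lceil\frac{3L+4}{\ln\beta}\right\rceil,\qquad P(r)=\lfloor p_L(r)+D_L\rfloor.$$
By Lemma 3.2, $P$ is strictly increasing, $P(1)\ge1$, and
$$P(N)\le c_LN+D_L\le c_LN(1+4/v)\le Ne^{(3L+4)/v}\le\beta N.$$
Lemma 3.3 gives the first property with $\kappa=\kappa_L$.

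To sample $P$, scan $r=1,\dots,N$, storing the current phases $\phi$ and $\theta$ of every level. At each rank, visit the levels from $L$ down to $1$. Redraw both phases of a level if $r=1$ or a block of a higher level begins at $r$. Otherwise, redraw $\theta$ alone if a block of this level begins at $r$. Unrolling (2) gives $p_L(r)$ from the stored phases in $O(L+1)$ operations. Performing each redraw as a conditional assignment fixes the access pattern. □

*Proof of Theorem 1.6.* The state consists of the list and a sample of $P$, with the item of rank $r$ stored in cell $P(r)$. To insert at rank $i$, draw $P'$ from the coupling for $i$, conditioned on $P$. To delete rank $i$, use the same coupling in reverse. At most $\kappa$ other items move. After any fixed sequence of operations, the map has the law of Theorem 3.1, whatever the sequence was. □

## 4 The Padding Algorithm

The outer layer of our algorithm follows $\mathsf{RandBin}$ [ZSCM23]. It chooses random bin loads and reveals only their noisy prefix sums. Inside each bin, we use the layout of Section 3.

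> $\mathsf{Pad}^{\epsilon,\delta,B}(x)$: // *Let $\mathcal G=\mathcal G(\epsilon/3,\delta/3)$ have support $\{0,\dots,Z\}$, so $Z=\Theta(t)$. Let $N=5Z$, $\beta=2B/3$, and $m=\lfloor\beta N\rfloor$.*
>
> - Draw $G_0\sim\mathcal G$. Let $\hat n=|x|+G_0$ and $J=\lceil\hat n/(4Z)\rceil+1$.
> - For $j\in[J]$, draw $G_j\sim\mathcal G$ and let $\rho_j=4Z+G_j$. Write $S_j=\rho_1+\dots+\rho_j$ and $S_0=0$.
> - Compute $(\epsilon/3,\delta/3)$-private prefix sums $\mathsf{cnt}$ of $\rho$.
> - For $j\in[J]$, draw an independent map $P_j:[N]\to[m]$ from Theorem 3.1. Form a bin of $m$ cells, with $x[S_{j-1}+r]$ in cell $P_j(r)$ for each $r\le\rho_j$ and fillers elsewhere.
> - Output the concatenation of the bins.

Since $S_J\ge|x|$, the output is a layout of $x$. For $|x|=n$, its length is
$$Jm\le\left(\frac{n+Z}{4Z}+2\right)\frac{10BZ}{3}=\frac56Bn+\frac{15}{2}BZ.$$

**Lemma 4.1.** *$\mathsf{Pad}$ can be implemented so that its view is determined by $(\hat n,\mathsf{cnt})$. For $n\ge t^2$, its running time is $O(Bn(\log\log n+\log t))$.*

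*Proof.* Only the filling of the bins needs explanation. Let $\Delta$ be the error bound of the prefix sums, and set $\mathsf{cnt}_0=0$. Process the bins in consecutive batches of $R=\lceil\Delta/Z\rceil$, the last batch possibly shorter.

For a batch consisting of bins $j,\dots,j'$, read the input positions from $\max\{1,\mathsf{cnt}_{j-1}-\Delta+1\}$ to $\mathsf{cnt}_{j'}+\Delta$. This range contains every record needed. Its length is at most $5ZR+4\Delta=O(Rm)$.

For each bin and each $r\le N$, create a request containing a source position and a target cell. Mark it void if $r$ exceeds the bin's load. An oblivious sort by source position, followed by a scan, attaches the records to their requests. Now add one placeholder for each output cell. A sort by target cell and a scan fill the placeholders, and a final sort brings them to the front in order. With a sorting network [AKS83], this takes $O(Rm\log(Rm))$ time. All accesses depend only on $\hat n$ and $\mathsf{cnt}$.

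The total time, including sampling, is $O((J+R)m\log(Rm))$. For $n\ge t^2$, we have $\Delta=O(t\log^3n)=O(n)$, so $(J+R)m=O(Bn)$. Since $B\le t$, we also have $\log(Rm)=O(\log t+\log\log n)$. □

**Lemma 4.2.** *$\mathsf{Pad}$ is $(\epsilon,\delta)$-NPDO w.r.t. $\sim_E$ and $\sim_H^{4\kappa+3}$.*

*Proof.* For a substitution, use the same coins in both executions. The views agree, and at most one cell differs.

Now let $x^+$ be obtained from $x^-$ by inserting a record at position $i$. As in [ZSCM23], we absorb the insertion in the bin after the one containing it. For $\sigma\in\mathbb Z^J$, let $j(\sigma)$ be the first index whose prefix sum is at least $i$. If this index exists and is less than $J$, let $\tau(\sigma)$ add one to coordinate $j(\sigma)+1$. Otherwise let $\tau(\sigma)=\sigma$. The map $\tau$ preserves $j(\sigma)$, so it is a bijection.

We apply Lemma 2.2 to the variable $(\hat n,\sigma,\mathsf{cnt})$, where $\sigma=\rho$ in the execution on $x^-$ and $\sigma=\tau^{-1}(\rho)$ in the execution on $x^+$.

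*Closeness.* Each of the following three stages is $(\epsilon/3,\delta/3)$-close between the executions.

- The values of $\hat n$ are distributed as $|x^-|+G$ and $|x^-|+G+1$.
- Given $\hat n$, reveal $\sigma$ from left to right. The laws agree except at coordinate $j(\sigma)+1$, if it exists. There they are $4Z+G$ and $4Z+G-1$.
- Given $(\hat n,\sigma)$, the prefix-sum mechanism runs on $\sigma$ and on $\tau(\sigma)$, respectively.

By adaptive composition, the triples are $(\epsilon,\delta)$-close.

*Coupling.* Fix a triple in both supports. The views agree by Lemma 4.1. Both $\sigma$ and $\tau(\sigma)$ lie in $[4Z,5Z]^J$. Moreover, $4Z(J-1)\ge\hat n\ge|x^+|\ge i$, so $j:=j(\sigma)<J$. The maps $P_1,\dots,P_J$ are independent of the triple, and we couple them bin by bin.

Every bin other than $j$ and $j+1$ receives the same list in both executions, so we use the same map for it.

In passing from $x^-$ to $x^+$, bin $j$ gains the new record and loses its last entry. Use the coupling of Theorem 3.1 for the rank of the new record within the bin. Each moved entry affects at most two cells, so at most $2\kappa+2$ cells differ.

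Bin $j+1$ gains one entry at its front. Under the coupling for rank $1$, at most $2\kappa+1$ of its cells differ.

The outputs thus have equal length and differ in at most $4\kappa+3$ cells. Lemma 2.2 covers both insertion and deletion. □

Here $N=\Theta(t)$, $\log\beta=\Theta(\log B)$, and $B\le t$, so $\kappa=O(\log^2t/\log B)$. This proves Theorem 1.2. Corollary 1.3 follows from Theorem 2.1 and group privacy.

**Remark 4.3** (Pipelines)**.** Suppose the output of $\mathsf M$ is a deterministic function of the unpadded list, and this function preserves $\sim_E$, as a selection does. Then $\mathsf M\circ\mathsf{Pad}$ is NPDO w.r.t. $\sim_E$ and $\sim_E$, with the parameters of Corollary 1.3, by [ZSCM23, Lemma 3.7]. The budgets of successive stages add, so the factors $k$ do not multiply.

**Remark 4.4** (Perfect privacy)**.** Suppose all lists have length at most a public bound $2n$. A single bin with $N=2n$ and $\beta=2$ is then a $(0,0)$-NPDO padding with $k=O(\log^2n)$. By Theorem 1.5 with $\delta=0$, this is optimal for linear length and large alphabets, even if $\epsilon=1$ is allowed.

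## 5 Proof of the Lower Bound

### 5.1 Additional Preliminaries

Consider deterministic algorithms that receive $N$ keys online from a sufficiently large ordered universe. They must maintain order-preserving labels in $[m]$, and they pay one unit whenever a key is labeled or relabeled. Let $\chi(N,m)$ be the least worst-case total cost.

**Theorem 5.1.** *For every constant $C\ge2$:*

- *(a) $\chi(N,\lceil CN\rceil)=\Omega(N\log^2N)$ [BKS15].*
- *(b) $\chi(N,\lceil N^C\rceil)=\Omega(N\log N)$ [BBČ+12].*

Our contribution in this section is the following reduction.

**Lemma 5.2** (Converters give deterministic labeling algorithms)**.** *Let $\mathsf A$ be a padding algorithm satisfying the alphabet and length assumptions of Theorem 1.5. Let $0<\epsilon\le2$, and let $s=\min\{\epsilon n,\ln(\epsilon/\delta)\}$ exceed a sufficiently large absolute constant. If $\mathsf A$ is an $(\epsilon/\Lambda;\epsilon,\delta)$-converter for an integer $1\le\Lambda\le\ln^2s$, then some $N\ge\sqrt s$ satisfies*
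$$\chi(N,\lceil56BN\rceil)\le13\Lambda N.$$

We first derive the theorem from the lemma.

*Proof of Theorem 1.5.* In the first case, let $\Lambda=\lceil\epsilon/\lambda\rceil$. A converter remains a converter when $\lambda$ is decreased. So either $\Lambda>\ln^2s$, or Lemma 5.2 applies.

If the lemma applies and $B=O(1)$, Theorem 5.1(a) gives $\Lambda=\Omega(\log^2s)$. If it applies and $B\le s^{O(1)}$, then $\lceil56BN\rceil\le N^{O(1)}$, and Theorem 5.1(b) gives $\Lambda=\Omega(\log s)$. The claim follows because $\epsilon/\lambda>\Lambda-1$.

In the second case, we may assume $k\ge1$. By group privacy and Theorem 2.1, $\mathsf A$ is a $(1/k;2,\delta)$-converter. Its loss is $2k$, and the first case applies. □

### 5.2 Roadmap and Intuition

We consider a game in which an adversary inserts records and a player responds with layouts, paying the Hamming distance between consecutive ones. The cost of optimal play is a Lipschitz function of the current layout. A Hamming-DO algorithm can therefore leak a noisy version of it. The converter guarantee then bounds its exponential moment by backward induction.

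We handle the adversary's adaptivity by summing over its choices, in the spirit of packing arguments [HT10]. To make this affordable, each round inserts a long group of records. Finally, we round the positions of the groups to labels.

### 5.3 Proof of Lemma 5.2

Set
$$\lambda=\frac\epsilon\Lambda,\qquad T=\lceil\sqrt s\rceil,\qquad N=\Lambda T,\qquad b=4\left\lceil\frac{\ln(4N)}{4\epsilon}\right\rceil,\qquad K=3Nb,\qquad w=7Nb.$$
Then $\lambda K=3\epsilon bT$ and $\epsilon b=O(\log s)$. For large $s$,
$$e^{\epsilon b}\ge4N,\qquad w\le n,\qquad 2b\delta e^{\lambda K}\le1. \tag{3}$$
The first inequality is immediate. The second holds because $\epsilon w=O(\sqrt s\log^3s)\le s\le\epsilon n$. The third holds because $\delta/\epsilon\le e^{-s}$, while $2\epsilon b\,e^{\lambda K}=e^{O(\sqrt s\log s)}$.

**Step 1: Lipschitz functions can be leaked.** Call $g$ *Lipschitz* if $|g(y)-g(y')|\le1$ whenever $y\sim_Hy'$.

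**Claim 5.3.** *Let $g$ be a computable Lipschitz function from arrays to $\{0,\dots,K\}$. If $x'$ is obtained from $x$ by $b$ insertions and $|x'|\le2n$, then*
$$\mathbb E\,e^{\lambda g(\mathsf A(x))}\le2e^{\epsilon b}\,\mathbb E\,e^{\lambda g(\mathsf A(x'))}.$$

*Proof.* Let $f=e^{\lambda(g-K)}\in(0,1]$. Define $\mathsf M$ to compute $g(y)$ by a circuit, so that its accesses depend only on $|y|$. It then makes one final access: to address $1$ with probability $f(y)/2$, and to address $0$ otherwise.

For $y\sim_Hy'$, we have $f(y)\le e^\lambda f(y')$. We also have $f(y')-f(y)\le e^\lambda-1$. Since $1-f(y')/2\ge1/2$, this gives
$$1-f(y)/2\le e^\lambda\big(1-f(y')/2\big).$$
Thus $\mathsf M$ is $(\lambda,0)$-DO w.r.t. $\sim_H$.

Apply the converter guarantee to the final access, once for each of the $b$ insertions. This yields
$$\mathbb Ef(\mathsf A(x))\le e^{\epsilon b}\big(\mathbb Ef(\mathsf A(x'))+2b\delta\big).$$
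Multiply by $e^{\lambda K}$, and use (3) together with $e^{\lambda g}\ge1$. □

**Step 2: An insertion game.** Fix a list $x_\emptyset$ of $n$ distinct records. It contains at least $n/(2w)$ disjoint windows of $w$ consecutive records. In a layout, the *span* of a window is the interval of cells from its first record to its last. The spans are disjoint, so some window has expected span length at most $2Bw$ under $\mathsf A(x_\emptyset)$.

Fix this window. Divide it into $K$ left *guards*, then $N$ *groups* of $b$ records each, then $K$ right guards.

The game has $T$ rounds. In each round, the adversary chooses a gap between consecutive groups, or between an outermost group and its adjacent guards. A new group of $b$ fresh records is inserted there. There are at most $N+T\le2N$ choices per round. Since $bT\le w\le n$, there are enough fresh records, and all lists have length at most $2n$. Write $x_h$ for the list after a history $h$ of choices.

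Let $d$ denote Hamming distance. For every array $y$, put $V_h(y)=0$ if $|h|=T$. For $|h|<T$, define
$$U_{hi}(y)=\min\Big\{K,\ \min_{y'}\big(d(y,y')+V_{hi}(y')\big)\Big\},\qquad V_h(y)=\max_iU_{hi}(y).$$
Here $i$ ranges over the adversary's choices, and $y'$ ranges over the layouts of $x_{hi}$ of length $|y|$. An empty minimum is infinite. Each $U_{hi}$ is computable and Lipschitz. Moreover, $U_{hi}(y)\le V_{hi}(y)$ whenever $y$ is itself a layout of $x_{hi}$.

**Step 3: A good starting layout exists.** Let
$$\Phi_j=\max_{|h|=j}\ \mathbb E\,e^{\lambda V_h(\mathsf A(x_h))}.$$
For $|h|=j<T$, Claim 5.3 and (3) give
$$\mathbb E\,e^{\lambda V_h(\mathsf A(x_h))}\le\sum_i\mathbb E\,e^{\lambda U_{hi}(\mathsf A(x_h))}\le2e^{\epsilon b}\sum_i\mathbb E\,e^{\lambda V_{hi}(\mathsf A(x_{hi}))}\le4Ne^{\epsilon b}\,\Phi_{j+1}\le e^{2\epsilon b}\,\Phi_{j+1}.$$
Since $\Phi_T=1$, we get $\Phi_0\le e^{2\epsilon bT}$. By Markov's inequality,
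$$\Pr[V_\emptyset(\mathsf A(x_\emptyset))\ge K]\le e^{2\epsilon bT-\lambda K}=e^{-\epsilon bT}\le1/4.$$
Also, the window's span is longer than $4Bw$ with probability at most $1/2$. Hence some layout $y_0$ of $x_\emptyset$ has $V_\emptyset(y_0)<K$ and a span of at most $4Bw=28BNb$ cells.

Start from $y_0$, and answer each choice with a minimizing layout $y'$. Each answer satisfies $d(y,y')+V_{hi}(y')\le V_h(y)$. This deterministic strategy therefore pays less than $K$ in total, against every sequence of choices.

The records are distinct, so moving a record changes its former cell. There are thus fewer than $K$ record moves. In particular, some left guard and some right guard never move. All groups, including the inserted ones, remain inside the initial span.

**Step 4: From groups to labels.** Give each group an *anchor* cell $z$. Call the anchor *valid* if at least $b/4$ members of the group lie in cells at most $z$, and at least $b/4$ lie in cells greater than $z$. When a group first appears, and whenever its anchor becomes invalid, set the anchor to the cell of its $(b/2)$-th member.

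A fresh anchor has exactly $b/2$ members on each side. So more than $b/4$ members must move before it is reset. The total number of resets is at most $4K/b=12N$.

Suppose one group precedes another, and their valid anchors are $z$ and $z'$. At least $b/4$ members of the first lie after $z$, and at least $b/4$ members of the second lie at or before $z'$. All of these lie in $(z,z']$, so $z'-z\ge b/2$. Let $z_*$ be the first cell of the initial span. The labels
$$1+\lfloor2(z-z_*)/b\rfloor$$
are then strictly increasing along the groups and lie in $[\lceil56BN\rceil]$.

**Step 5: The labeling algorithm.** Process the $N$ keys in $\Lambda$ phases of $T$ keys each. At the start of a phase, restart the game from $y_0$. If $u\le N-T$ keys have arrived, identify them in order with the first $u$ groups.

When a key arrives, insert its group directly after the group of its predecessor, or before all groups if it has no predecessor. Respond with the strategy of Step 3, and give every key the label of its group.

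A phase costs at most $u$ for the restart, $T$ for the new keys, and $12N$ for anchor resets. This is at most $13N$. The algorithm is deterministic, and its total cost is at most $13\Lambda N$. □

## 6 Discussion: Limits of the Results

Theorem 1.5 concerns paddings that work for every Hamming-DO algorithm. A particular algorithm can lose less, as the compaction algorithm of [ZSCM23] shows.

Three cases remain open. First, when $\epsilon$ is smaller than every inverse polynomial in $\log(1/\delta)$, our upper bound depends on $\log(1/\epsilon)$ while our lower bound does not. Second, our bounds are not shown to match when $B$ is unbounded but subpolynomial in $t$. Third, the lower bound uses distinct records, so it does not cover constant-size alphabets.
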